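# The Exact Worst-Case Rate of Sequential Gradient Descent for Rank-Deficient and Nonquadratic Costs with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract—** In online identification, gradient descent acts on a sequence of costs, none of which need determine the true parameters by itself. For quadratic costs, the true parameters are known to be globally asymptotically stable if windows of bounded length are uniformly exciting. This paper finds the exact worst-case contraction over a window of length $N$ and normalized excitation level $\alpha\le N/2$, a range that contains all single-output regression problems with at least two parameters. The contraction factor is an explicit quotient of theta functions. Under the usual step-size bound, the formula holds for quadratic costs when $N\ge4$ and for all smooth convex costs when $N\ge13$, in every dimension $n\ge2$. It also covers under- and over-relaxation. Consequences include a sharp stability condition for growing windows and vanishing excitation, the minimax step size, and the optimal bound for a product of four orthogonal projections.

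## I. Introduction and Problem Statement

### A. Background on Gradient-Based Identification

An online estimator receives a new cost with each measurement. The true parameters minimize every cost, but each cost typically has many other minimizers. Convergence therefore depends on the information that accumulates over a window of consecutive steps.

Bruce and Bernstein [1, Theorem 1] consider quadratic costs with Hessians $A_j$ and step sizes $\mu_j\le1/\lambda_{\max}(A_j)$. They show that the common minimizer is globally asymptotically stable (GAS) if the sums of $\mu_jA_j$ over windows of bounded length are eventually uniformly positive definite. Their theorem gives no rate. The rate estimates reviewed in Section I-D are sharp, as functions of window length and excitation, only up to constants or to first order in the excitation.

Here we compute the worst-case rate itself. Under the step-size rule of [1], suppose that a window has length $N\ge4$ and satisfies $\sum_j\mu_jA_j\ge\alpha I$, where $0<\alpha\le N/2$. Then the largest possible ratio of final to initial error is

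$$\left(\frac{1+2\sum_{l\ge1}q^{l^2}\cos(2\pi l/N)}{1+2\sum_{l\ge1}q^{l^2}}\right)^{N},$$

where $q$ is determined from $N$ and $\alpha$ by one scalar equation. For $N\ge13$, nonquadratic convex costs have the same worst case.

Section II constructs the extremal regressors. Section III proves their optimality and derives the stability condition. Section IV finds the minimax step size for least squares costs, and Section V gives examples.

### B. Notation and Terminology

We use the Euclidean norm on $\mathbb R^n$, where $n\ge2$. For a modulus $\kappa\in(0,1)$, let $\kappa'\triangleq\sqrt{1-\kappa^2}$, let $K$ and $E$ be the complete elliptic integrals, and let $q\triangleq e^{-\pi K(\kappa')/K(\kappa)}$. The Jacobi functions are $\operatorname{am}$, $\operatorname{sn}$, $\operatorname{cn}$, $\operatorname{dn}$, and $\operatorname{sd}=\operatorname{sn}/\operatorname{dn}$. Define

$$\Theta_1(u)\triangleq1+2\sum_{l\ge1}q^{l^2}\cos\frac{l\pi u}{K},\qquad\Theta(u)\triangleq\Theta_1(u+K),\qquad Z\triangleq\Theta'/\Theta,$$

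$$\Delta(a,b)\triangleq1-\kappa^2\operatorname{sn}^2a\operatorname{sn}^2b,\qquad g(u)\triangleq\frac{\operatorname{sn}u\operatorname{dn}u}{\operatorname{cn}u}=\tan\frac{\operatorname{am}2u}{2}.$$

The functions $\Theta$ and $\Theta_1$ are positive, even, and $2K$-periodic. On $[0,K)$, $g$ increases from $0$ to $\infty$.

### C. Sequential-Cost Gradient Descent

Consider the iteration

$$x_{j+1}=x_j-\mu_j\nabla J_j(x_j),\qquad j\ge0,\tag{1}$$

under the following assumptions.

**A1.** *Each $J_j\colon\mathbb R^n\to\mathbb R$ is convex, has an $L_j$-Lipschitz gradient, and is minimized at $x^*$.*

**A2.** *There exists $\omega\in(0,2)$ such that $0\le\mu_j\le\omega/L_j$ for all $j$.*

**A3.** *The time axis is divided into consecutive intervals $U_0,U_1,\dots$ of finite lengths $N_0,N_1,\dots$, and there exist $\alpha_k\ge0$ such that, for all $x$,*

$$\sum_{j\in U_k}\mu_j[J_j(x)-J_j(x^*)]\ge\tfrac12\omega\alpha_k\|x-x^*\|^2.\tag{2}$$

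The setting of [1] is that of quadratic costs with $\omega=1$, $\sup_kN_k<\infty$, and $\liminf_k\alpha_k>0$.

Replacing $J_j$ by $x\mapsto(\mu_j/\omega)[J_j(x^*+x)-J_j(x^*)]$ and renumbering the steps puts each interval in the following form.

**Definition 1:** An *$(N,\alpha)$-window* is a tuple $(f_1,\dots,f_N)$ of convex functions with 1-Lipschitz gradients such that, for all $x\in\mathbb R^n$,

$$f_j(x)\ge f_j(0)=0,\qquad\sum_{j=1}^Nf_j(x)\ge\tfrac12\alpha\|x\|^2.\tag{3}$$

Its *trajectories* are the sequences $x_j=x_{j-1}-\omega\nabla f_j(x_{j-1})$, $1\le j\le N$. The supremum of $\|x_N\|/\|x_0\|$ over all such windows and all $x_0\ne0$ is denoted by $r_{\rm c}(N,\alpha,\omega)$. The supremum over quadratic windows is denoted by $r_{\rm q}(N,\alpha,\omega)$.

**P1.** *Compute $r_{\rm q}$ and $r_{\rm c}$, and determine which sequences $(N_k,\alpha_k)$ guarantee that $x^*$ is GAS.*

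We solve **P1** for $\alpha\le N/2$, subject to the lower bounds on $N$ in Theorem 1. A trace argument shows that $\alpha\le N/2$ is automatic for quadratic costs of rank at most $n/2$.

### D. Relationship with Earlier Rate Estimates

The closest work is that of Feshchenko [2]. It treats the case where $\omega=1$ and each step is an orthogonal projection, and it improves the bounds in [3], [4]. Its main problem is to find the largest norm of a product of $N$ projections with a given Friedrichs number, which is equivalent to a given $\alpha$. Feshchenko reduces this to an optimization over Gram matrices, solves it for $N=3$ and for nearly orthogonal subspaces, and obtains the expansion $1-2\alpha\sin^2\frac{\pi}{2N}+O(\alpha^2)$. The problem is left open for $N\ge4$. Theorem 1 solves it for all $N\ge4$ and $\alpha\le N/2$, and Example 1 completes the case $N=4$.

For the Kaczmarz method, Oswald and Zhou [5] give spectral bounds that allow relaxation. Yu and Diakonikolas [6] give an exact expression for each fixed regressor matrix, along with explicit bounds that are tight up to constants.

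For linear gradient flows in continuous time, series conditions for GAS appear in [7], [8]. Chitour, Mason, and Prandi [9] prove that such a condition is sharp. They also determine the worst rate up to dimension-dependent constants by integrating a planar optimal control problem. The stability condition in Theorem 2 is a discrete-time convex counterpart of these results. Our main contribution is the exact formula.

Two ideas in the proof come from other work. Certifying a worst case by a weighted sum of quadratic inequalities is the method of performance estimation [10], [11]. The extremal angles, when doubled, are the tangent angles of a known curve, the integrable discrete Euler elastica [12], [13]. What we prove is that this curve is the global worst case for (1).

## II. Extremal Regressors

We use the following classical facts [14, Chs. 21–22]. With $\Delta=\Delta(a,b)$,

$$\begin{aligned}
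\Delta\operatorname{sn}(a\pm b)&=\operatorname{sn}a\operatorname{cn}b\operatorname{dn}b\pm\operatorname{sn}b\operatorname{cn}a\operatorname{dn}a,\\
\Delta\operatorname{cn}(a\pm b)&=\operatorname{cn}a\operatorname{cn}b\mp\operatorname{sn}a\operatorname{sn}b\operatorname{dn}a\operatorname{dn}b,\\
\Delta\operatorname{dn}(a\pm b)&=\operatorname{dn}a\operatorname{dn}b\mp\kappa^2\operatorname{sn}a\operatorname{sn}b\operatorname{cn}a\operatorname{cn}b,
\end{aligned}\tag{4}$$

$$\Theta(0)^2\,\Theta(a+b)\,\Theta(a-b)=\Theta(a)^2\,\Theta(b)^2\,\Delta.\tag{5}$$

Furthermore, $\operatorname{dn}=\sqrt{\kappa'}\,\Theta_1/\Theta\ge\kappa'$, $Z'=\operatorname{dn}^2-E/K$, $Z(0)=Z(\pm K)=0$, and

$$\operatorname{dn}(u+K)=\frac{\kappa'}{\operatorname{dn}u},\quad\operatorname{sd}(u+K)=\frac{\operatorname{cn}u}{\kappa'},\quad\operatorname{dn}^2\frac K2=\kappa',\quad\operatorname{sn}^2\frac K2=\frac1{1+\kappa'}.$$

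Multiplying the formulas in (4) gives

$$\begin{aligned}
\Delta\operatorname{sn}(a+b)\operatorname{sn}(a-b)&=\operatorname{sn}^2a-\operatorname{sn}^2b,\\
\Delta\operatorname{cn}(a+b)\operatorname{cn}(a-b)&=\operatorname{cn}^2b-\operatorname{sn}^2a\operatorname{dn}^2b,\\
\Delta\operatorname{dn}(a+b)\operatorname{dn}(a-b)&=\operatorname{dn}^2a-\kappa^2\operatorname{cn}^2a\operatorname{sn}^2b,\\
\Delta\operatorname{sn}(a\pm b)\operatorname{dn}(a\mp b)&=\operatorname{sn}a\operatorname{dn}a\operatorname{cn}b\pm\operatorname{sn}b\operatorname{dn}b\operatorname{cn}a.
\end{aligned}\tag{6}$$

For $b\in[0,K)$, the logarithmic derivative of (5) with respect to $b$ is

$$Z(a+b)-Z(a-b)=2Z(b)-2g(b)\frac{\kappa^2\operatorname{cn}^2b\operatorname{sn}^2a}{\Delta(a,b)}.\tag{7}$$

Let $\psi(u)\triangleq\arcsin(\kappa\operatorname{sn}u)\in(-\frac\pi2,\frac\pi2)$, so that $\cos\psi=\operatorname{dn}$. Since $\tan\frac{A\pm B}2=\frac{\sin A\pm\sin B}{\cos A+\cos B}$, (4) yields

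$$\tan\frac{\psi(a+b)+\psi(a-b)}2=\kappa\operatorname{cn}b\operatorname{sd}a,\qquad\tan\frac{\psi(a+b)-\psi(a-b)}2=\kappa\operatorname{cn}a\operatorname{sd}b.\tag{8}$$

Also,

$$1+\kappa^2\operatorname{cn}^2b\operatorname{sd}^2a=\Delta(a,b)/\operatorname{dn}^2a.\tag{9}$$

Finally, we need the bounds

$$\begin{aligned}
&\tanh u\le\operatorname{sn}u\le g(u),&&0\le u<K,\\
&g(u)\le\tan u,\quad\operatorname{cn}u\ge\cos u,&&0\le u<\pi/2,\\
&|\operatorname{sd}u|\le\sinh|u|,\quad1/\operatorname{dn}u\le\cosh u,&&u\in\mathbb R.
\end{aligned}\tag{10}$$

The first line follows from $\operatorname{dn}\ge\operatorname{cn}$ and $\operatorname{sn}'\ge1-\operatorname{sn}^2$. The second follows from $\operatorname{am}u\le u$, and the third from $|\operatorname{sd}'|\le1/\operatorname{dn}\le\sqrt{1+\operatorname{sd}^2}$.

For $N\ge4$, define

$$\eta\triangleq K/N,\quad u_j\triangleq(2j-N)\eta,\quad v_j\triangleq u_j-\eta,\quad\theta_j\triangleq\tfrac12[\psi(u_j)+\psi(u_{j-1})],$$

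$$e_j\triangleq[\cos\theta_j\ \ \sin\theta_j]^{\rm T},\qquad e_j^\perp\triangleq[-\sin\theta_j\ \ \cos\theta_j]^{\rm T},\qquad\bar B_j\triangleq e_j^\perp(e_j^\perp)^{\rm T}.$$

By (8) and (9),

$$\tan\theta_j=\kappa\operatorname{cn}\eta\operatorname{sd}v_j,\qquad\cos^2\theta_j=\operatorname{dn}^2v_j/\Delta(v_j,\eta).\tag{11}$$

We write $j'\triangleq N+1-j$. Then $v_{j'}=-v_j$ and $\theta_{j'}=-\theta_j$.

**Proposition 1:** Let $N\ge4$ and $0<\alpha\le N/2$. Then there is a unique $\kappa\in(0,1)$ such that

$$\alpha=NZ(\eta)/g(\eta).\tag{12}$$

For this modulus, $\sum_{j=1}^N\bar B_j=\operatorname{diag}(\alpha,N-\alpha)\ge\alpha I$, and

$$\kappa'\ge\tfrac13,\qquad1-\kappa'\le2\alpha/N,\qquad K\le13\pi/16.\tag{13}$$

Moreover, $g(\eta)\le3/N$, and $g(\eta)\le2.7/N$ if $N\ge12$.

*Proof.* By (7) and (11), $Z(u_j)-Z(u_{j-1})=2Z(\eta)-2g(\eta)\sin^2\theta_j$. Summing over $j$ gives

$$a_N(\kappa)\triangleq\sum_{j=1}^N\sin^2\theta_j=NZ(\eta)/g(\eta).$$

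The off-diagonal entries of $\sum_j\bar B_j$ cancel because $\theta_{j'}=-\theta_j$.

The function $a_N$ is continuous and tends to $0$ as $\kappa\to0$. For $\kappa_2>\kappa_1$, the ratio of $(1-\kappa_2^2\sin^2\varphi)^{-1/2}$ to $(1-\kappa_1^2\sin^2\varphi)^{-1/2}$ increases on $[0,\pi/2]$. Hence, for fixed $\sigma\in(0,1]$, the quantile $\operatorname{am}(\sigma K)$ is nondecreasing in $\kappa$, and $\psi(\sigma K)$ is strictly increasing. Thus every positive $\theta_j$ is strictly increasing in $\kappa$, and so is $a_N$.

Next, $g'=\operatorname{dn}^2+\kappa'^2\operatorname{sn}^2/\operatorname{cn}^2$, so

$$\frac{Z'}{g'}=\frac{1-E/(K\operatorname{dn}^2)}{1+\kappa'^2\operatorname{sn}^2/(\operatorname{cn}^2\operatorname{dn}^2)}.$$

This ratio decreases on the initial subinterval of $(0,K)$ where $Z'>0$, and therefore so does $Z/g$. On the rest of $(0,K)$, $Z$ is positive and decreasing while $g$ increases. Hence $Z/g$ decreases on $(0,K)$, and $a_N/N\ge a_4/4$.

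Since $\cos\psi(K/2)=\sqrt{\kappa'}$ and $\cos\psi(K)=\kappa'$,

$$a_4=2-(1+\kappa')\sqrt{\kappa'}+(1-\kappa')\sqrt{1+\kappa'}\ge2(1-\kappa').\tag{14}$$

At $\kappa'=1/3$ we have $a_4=2$, and thus $a_N\ge N/2$. This proves existence, uniqueness, and the first two bounds in (13).

Gauss's formula $K=\pi/(2\operatorname{AGM}(1,\kappa'))$ and $\operatorname{AGM}(1,\frac13)\ge(2/(3\sqrt3))^{1/2}>8/13$ give the third bound. Finally, $Ng(\eta)\le N\tan\frac{13\pi}{16N}$. The right side decreases in $N$, is below $3$ at $N=4$, and is below $2.7$ at $N=12$. □

From now on, $\kappa$ is the modulus given by (12).

**Definition 2:** For $\omega\in(0,2)$, let $w\in(0,K)$ be the solution of $g(w)=\frac{2-\omega}{\omega}g(\eta)$, and define

$$\rho=\rho(N,\alpha,\omega)\triangleq\left(\frac{\Theta_1(w+\eta)}{\Theta_1(w-\eta)}\right)^N.\tag{15}$$

For $\omega=1$ we have $w=\eta$, which gives the formula in Section I-A. We use the abbreviations

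$$\zeta\triangleq1-\omega,\qquad s\triangleq\operatorname{sd}(w+\eta),\qquad\tau_j\triangleq\kappa s\operatorname{cn}(v_j-w),\qquad\Gamma\triangleq\frac{s\operatorname{sn}w\operatorname{dn}w}{\operatorname{cn}\eta},$$

$$D\triangleq\operatorname{dn}^2w-\kappa^2\operatorname{cn}^2w\operatorname{sn}^2\eta,\qquad D_0\triangleq\operatorname{dn}^2w-\kappa^2\operatorname{cn}^2w\operatorname{sn}^2w.$$

The numbers $s,\Gamma,D,D_0$ are positive. By (6),

$$\operatorname{sd}(w\pm\eta)=\operatorname{cn}w\operatorname{cn}\eta\,[g(w)\pm g(\eta)]/D,\qquad\text{so}\qquad\operatorname{sd}(w-\eta)=\zeta s.\tag{16}$$

**Proposition 2:** Define $\chi_j\triangleq\frac12[\psi(u_j)+\psi(u_j-2w)]$, $\bar x_0\triangleq[\cos\chi_0\ \ \sin\chi_0]^{\rm T}$, and $\bar x_j\triangleq(I-\omega\bar B_j)\bar x_{j-1}$. Then the following statements hold:

*i)* There exist $P_j\in[\rho\operatorname{dn}(w-\eta),1]$ such that

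$$\bar x_{j-1}=P_j(e_j-\tau_je_j^\perp),\qquad\bar x_j=P_j(e_j-\zeta\tau_je_j^\perp).\tag{17}$$

*ii)* $\bar x_N=\rho R\bar x_0$, where $R\triangleq\operatorname{diag}(1,-1)$.

*iii)* The second component of $\bar x_j$ has the sign of $u_j-w$.

*Proof.* Apply (8) with $a=v_j-w$ and $b=w\pm\eta$. Together with (16), this gives

$$\tan(\theta_j-\chi_{j-1})=\tau_j,\qquad\tan(\theta_j-\chi_j)=\zeta\tau_j.$$

Both angles are half-differences of values of $\psi$, so they lie in $(-\frac\pi2,\frac\pi2)$. By induction, $\bar x_j$ has polar angle $\chi_j$, and (17) holds with $P_j>0$.

Let $h_j\triangleq\Theta(u_j-2w)/\Theta(u_j)$. By (9) and (5),

$$\frac{\|\bar x_j\|^2}{\|\bar x_{j-1}\|^2}=\frac{\operatorname{dn}^2(w+\eta)\,\Delta(v_j-w,w-\eta)}{\operatorname{dn}^2(w-\eta)\,\Delta(v_j-w,w+\eta)}=\frac{\Theta_1(w+\eta)^2}{\Theta_1(w-\eta)^2}\,\frac{h_j}{h_{j-1}}.$$

Periodicity gives $h_N=h_0$, so $\|\bar x_N\|=\rho$. The norms are nonincreasing, and $1\le1+\zeta^2\tau_j^2\le1/\operatorname{dn}^2(w-\eta)$ by (9). This proves the bounds on $P_j$.

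By (8), $\tan\chi_j=\kappa\operatorname{cn}w\operatorname{sd}(u_j-w)$. Hence $\chi_N=-\chi_0$, which proves *ii)*. Since $u_j-w\in(-2K,K)$, the same formula proves *iii)*. □

The reflected trajectory $z_j\triangleq\rho R\bar x_{N-j}$ serves as an adjoint state. Since $Re_{j'}=e_j$ and $Re_{j'}^\perp=-e_j^\perp$, Proposition 2 gives $z_0=\rho^2\bar x_0$, $z_N=\bar x_N$, and

$$z_j=\rho P_{j'}(e_j+\tau_{j'}e_j^\perp),\qquad z_{j-1}=\rho P_{j'}(e_j+\zeta\tau_{j'}e_j^\perp).\tag{18}$$

**Proposition 3:** Define the positive numbers

$$c_j\triangleq\frac{\cos\theta_j}{P_j},\qquad\lambda_j\triangleq\frac{\omega\rho P_{j'}}{P_j},\qquad\nu\triangleq\frac{2\omega\rho^2\Gamma D}{D_0}.$$

Then, for all $i,j\in\{1,\dots,N\}$,

$$\omega\rho P_{j'}(\tau_j-\tau_{j'})=\nu c_j\sin\theta_j,\tag{19}$$

$$\nu c_j^2\le2\Gamma\lambda_j,\qquad\nu c_ic_j\le\frac{2\Gamma}{\rho\operatorname{dn}(w-\eta)}\lambda_j.\tag{20}$$

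*Proof.* By (17) and (18), both $z_j^{\rm T}\bar x_j$ and $z_{j-1}^{\rm T}\bar x_{j-1}$ equal $\rho P_jP_{j'}(1-\zeta\tau_j\tau_{j'})$. This quantity is therefore independent of $j$ and equals $z_0^{\rm T}\bar x_0=\rho^2$.

Put $m=\kappa^2$, $S=\operatorname{sn}^2v_j$, $W=\operatorname{sn}^2w$, and $Y=\operatorname{sn}^2\eta$. By (6) and (16), $\zeta s^2=(W-Y)/D$. Since $\tau_{j'}=\kappa s\operatorname{cn}(v_j+w)$, (6) gives

$$\begin{aligned}D\,\Delta(v_j,w)(1-\zeta\tau_j\tau_{j'})&=D(1-mSW)-m(W-Y)(1-W-S+mSW)\\&=D_0(1-mSY).\end{aligned}$$

The last step is an expansion using $D=1-mW-mY+mWY$ and $D_0=1-2mW+mW^2$. Consequently,

$$P_jP_{j'}=\rho\,\frac{D}{D_0}\,\frac{\Delta(v_j,w)}{\Delta(v_j,\eta)}.$$

On the other hand, (4) and (11) give

$$\tau_j-\tau_{j'}=2\Gamma\,\frac{\Delta(v_j,\eta)}{\Delta(v_j,w)}\sin\theta_j\cos\theta_j.$$

Multiplying these two identities proves (19).

The formula for $P_jP_{j'}$ also gives $\nu c_j^2/\lambda_j=2\Gamma\operatorname{dn}^2v_j/\Delta(v_j,w)\le2\Gamma$. Hence $\nu c_ic_j\le2\Gamma\sqrt{\lambda_i\lambda_j}$. By Proposition 2*i)*, $\sqrt{\lambda_i/\lambda_j}\le1/(\rho\operatorname{dn}(w-\eta))$, which proves (20). □

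## III. Exact Rate and Global Asymptotic Stability

Three lemmas lead to Theorem 1. The first turns the assumptions on the costs into quadratic inequalities. The second is an inequality that holds for every sequence of vectors. The third checks the signs needed to combine them.

For any sequence $x_0,\dots,x_N$, define

$$d_j\triangleq(x_{j-1}-x_j)/\omega,\qquad p_j\triangleq(x_j-\zeta x_{j-1})/\omega.\tag{21}$$

Then $x_{j-1}=p_j+d_j$ and $x_j=p_j+\zeta d_j$. Along a trajectory, $d_j=\nabla f_j(x_{j-1})$. We write $t\triangleq N-\alpha$.

**Lemma 1:** Consider a trajectory of an $(N,\alpha)$-window, where $N\ge1$ and $\alpha\ge0$. Then $p_j^{\rm T}d_j\ge0$ and, for all $y\in\mathbb R^n$ and $\varepsilon\in[0,1]$,

$$f_j(y)\le\varepsilon\,p_j^{\rm T}d_j+\tfrac12\|y-\varepsilon p_j\|^2.\tag{22}$$

If $t>0$, then, for all positive $c_1,\dots,c_N$,

$$\frac1t\Big\|\sum_jc_jp_j\Big\|^2\le\sum_jc_j^2\|p_j\|^2+\sum_j\gamma_j\,p_j^{\rm T}d_j,\tag{23}$$

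where $\gamma_j=2c_j\max_ic_i$. For a quadratic window, (23) also holds with $\gamma_j=c_j^2$.

*Proof.* A convex function $f$ with a 1-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\nabla f(x)^{\rm T}(y-x)\le\tfrac12\|y-x\|^2.$$

The left inequality with $y=0$ gives $f_j(x_{j-1})\le p_j^{\rm T}d_j+\frac12\|d_j\|^2$. The right inequality then gives (22) for $\varepsilon=1$. Setting $y=p_j$ shows that $p_j^{\rm T}d_j\ge0$.

The right inequality with $x=0$ gives (22) for $\varepsilon=0$. For general $\varepsilon$, put $h=y-\varepsilon p_j$ and apply convexity to $y=\varepsilon(p_j+h)+(1-\varepsilon)h$.

Now let $\varepsilon_j=c_j/\max_ic_i$ and $y=t^{-1}\sum_j\varepsilon_jp_j$. By (3) and (22),

$$\alpha\|y\|^2\le(N-2t)\|y\|^2+\sum_j\big(\varepsilon_j^2\|p_j\|^2+2\varepsilon_jp_j^{\rm T}d_j\big).$$

Rearranging and multiplying by $(\max_ic_i)^2$ proves (23).

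If $f_j(x)=\frac12x^{\rm T}B_jx$, then $I-B_j\ge0$, $\sum_j(I-B_j)\le tI$, and $p_j=(I-B_j)x_{j-1}$. With $y=t^{-1}\sum_jc_jp_j$,

$$0\le\sum_j(y-c_jx_{j-1})^{\rm T}(I-B_j)(y-c_jx_{j-1})\le-t\|y\|^2+\sum_jc_j^2\,p_j^{\rm T}(p_j+d_j).$$

This is (23) with $\gamma_j=c_j^2$. □

**Lemma 2:** Let $c_j,\lambda_j,\nu$ be as in Proposition 3, and assume that $\Gamma\le1$. Then every sequence $x_0,\dots,x_N$ in $\mathbb R^n$ satisfies

$$\rho^2\|x_0\|^2-\|x_N\|^2\ge2\sum_j\lambda_jp_j^{\rm T}d_j+\nu\bigg(\sum_jc_j^2\|p_j\|^2-\frac1t\Big\|\sum_jc_jp_j\Big\|^2\bigg).\tag{24}$$

*Proof.* Both sides are sums over coordinates, so it suffices to consider a scalar sequence $\xi\in\mathbb R^{N+1}$. With $p_j,d_j$ computed from $\xi$ by (21), define

$$T(\xi)\triangleq\rho^2\xi_0^2-\xi_N^2-\sum_j(2\lambda_jp_jd_j+\nu c_j^2p_j^2),\qquad\ell(\xi)\triangleq\sum_jc_jp_j.$$

We must show that $T(\xi)+\nu\ell(\xi)^2/t\ge0$.

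Write $T(\cdot,\cdot)$ for the associated symmetric bilinear form. Let $a,b\in\mathbb R^{N+1}$ be the sequences of first and second components of $(\bar x_j)$. For this trajectory, (21) gives $\bar p_j=P_je_j$ and $\bar d_j=-P_j\tau_je_j^\perp$. By (18),

$$\rho^2\bar x_0\xi_0-\bar x_N\xi_N=\sum_j(z_{j-1}\xi_{j-1}-z_j\xi_j)=\sum_j\omega\rho P_{j'}\big(d_je_j-\tau_{j'}p_je_j^\perp\big).$$

Subtract $\sum_j(\lambda_j\bar p_jd_j+\lambda_j\bar d_jp_j+\nu c_j^2\bar p_jp_j)$. The terms in $d_j$ cancel, and (19) gives

$$\begin{bmatrix}T(a,\xi)\\T(b,\xi)\end{bmatrix}=\sum_j\nu c_jp_j\big(\sin\theta_j\,e_j^\perp-\cos\theta_j\,e_j\big)=\begin{bmatrix}-\nu\ell(\xi)\\0\end{bmatrix}.\tag{25}$$

Since $\ell(a)=\sum_j\cos^2\theta_j=t$, it follows that $T(a)=-\nu t<0$.

We next show, by the usual Sturm argument, that $T$ has only one negative direction. Its matrix is tridiagonal, with $(j-1,j)$ entry $-\beta_j$, where

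$$\beta_j=[(1+\zeta)\lambda_j-\zeta\nu c_j^2]/\omega^2.$$

If $\zeta\le0$, then $\beta_j>0$ directly. If $\zeta>0$, then $\beta_j>0$ because $\nu c_j^2\le2\lambda_j$ by (20).

By (25), $b$ is in the kernel of this matrix. If $b$ has no zero entry, the kernel equation determines the diagonal and gives

$$T(\xi)=\sum_{j=1}^N\beta_jb_{j-1}b_j\left(\frac{\xi_j}{b_j}-\frac{\xi_{j-1}}{b_{j-1}}\right)^2.$$

By Proposition 2*iii)*, exactly one coefficient in this sum is negative. If instead $b_i=0$, then $b_j<0$ for $j<i$ and $b_j>0$ for $j>i$. On the hyperplane $\xi_i=0$, the same formula then holds with the terms $j=i$ and $j=i+1$ omitted. In both cases $T$ is nonnegative on a hyperplane, so it cannot be negative definite on a two-dimensional subspace.

Finally, let $\xi'=\xi-\ell(\xi)a/t$. By (25), $T(a,\xi')=0$. Since $T(a)<0$, we must have $T(\xi')\ge0$. Expanding gives $T(\xi')=T(\xi)+\nu\ell(\xi)^2/t$. □

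**Lemma 3:** Let $N\ge4$ and $0<\alpha\le N/2$. Then the following statements hold:

*i)* $-\ln\rho\le2\kappa^2w\le125\,\alpha/(\omega N^2)$.

*ii)* If $g(\eta)[g(\eta)+g(w)]\le\operatorname{dn}^2w$, then $\Gamma\le1$.

*iii)* If $\omega\ge1$ or $N^2\omega\ge144$, then $\Gamma\le1$.

*iv)* If $N\min\{1,\omega\}\ge13$, then $2\Gamma\le\rho\operatorname{dn}(w-\eta)$.

*Proof.* To prove *i)*, note that $H\triangleq-\ln\Theta_1$ is even and $H''=E/K-\kappa'^2/\operatorname{dn}^2\le E/K-\kappa'^2$. Also,

$$E-\kappa'^2K=\kappa^2\int_0^{\pi/2}\frac{\cos^2\varphi\,d\varphi}{\sqrt{1-\kappa^2\sin^2\varphi}}\le\kappa^2.$$

Thus $H'(u)\le\kappa^2u/K$ for $u\ge0$, and

$$-\ln\rho=N[H(w+\eta)-H(|w-\eta|)]\le2\kappa^2w.$$

By (13), $\kappa^2\le4\alpha/N$ and $w\le13\pi/16$. Hence $w\le2.6\tanh w\le2.6\,g(w)\le15.6/(\omega N)$, which proves *i)*.

To prove *ii)*, use (16) to write $\Gamma D=\operatorname{cn}^2w\;g(w)[g(w)+g(\eta)]$. Then

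$$(1-\Gamma)D=\operatorname{cn}^2w\,\big[\operatorname{dn}^2w-\kappa^2\operatorname{sn}^2\eta-g(w)g(\eta)\big],$$

and *ii)* follows from $\operatorname{sn}\eta\le g(\eta)$.

To prove *iii)*, first let $\omega\ge1$, so that $w\le\eta\le K/4$. Since $\kappa'\ge1/3$, we have $\operatorname{am}(K/2)\le\pi/3$ and $\operatorname{sd}(K/2)\le3/2$. Hence $\operatorname{sn}\eta\le g(\eta)\le1/\sqrt3$, and $(\operatorname{sn}\operatorname{dn})'=\operatorname{cn}\,(1-2\kappa^2\operatorname{sn}^2)$ is positive on $[0,\eta]$. Therefore $\Gamma\le\operatorname{sd}(2\eta)g(\eta)\le\sqrt3/2$.

If $\omega<1$ and $N^2\omega\ge144$, then $N>12$, and

$$g(\eta)[g(\eta)+g(w)]=\frac{2g(\eta)^2}{\omega}\le\frac{2(2.7)^2}{144}<\frac19\le\operatorname{dn}^2w.$$

Thus *ii)* applies.

To prove *iv)*, let $\bar\omega=\min\{1,\omega\}$. By (13), $\eta/\bar\omega\le\pi/16$. By (10) and convexity of the tangent,

$$\tanh w\le\operatorname{sn}w\le g(w)\le(2/\bar\omega-1)\tan\eta\le\tan(\pi/8-\eta).$$

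Define $\delta$ by $\tanh\delta=\tan(\pi/8)$, so that $e^{2\delta}=1+\sqrt2$. The function $\operatorname{artanh}\circ\tan$ has derivative at least $1$ on $[0,\pi/8]$, so $w+\eta\le\delta$. Moreover,

$$\frac{\operatorname{sn}w}{\operatorname{cn}\eta}\le\frac{\tan(\pi/8-\eta)}{\cos\eta}\le\tan\frac\pi8=\tanh\delta.$$

It follows from (10) and *i)* that $\Gamma\le\sinh\delta\tanh\delta$, $1/\operatorname{dn}(w-\eta)\le\cosh\delta$, and $1/\rho\le e^{2\delta}$. Hence

$$\frac{2\Gamma}{\rho\operatorname{dn}(w-\eta)}\le2e^{2\delta}\sinh^2\delta=\tfrac12(e^{2\delta}-1)^2=1.\qquad\square$$

**Theorem 1:** Let $n\ge2$, $N\ge4$, $0<\alpha\le N/2$, and $\omega\in(0,2)$, and define $\rho$ by (12) and (15). Then $\|x_N\|/\|x_0\|=\rho$ is attained by a rank-deficient quadratic $(N,\alpha)$-window that does not depend on $\omega$. Furthermore:

*i)* If $\omega\ge1$ or $N^2\omega\ge144$, then $r_{\rm q}(N,\alpha,\omega)=\rho$.

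*ii)* If $N\min\{1,\omega\}\ge13$, then $r_{\rm c}(N,\alpha,\omega)=r_{\rm q}(N,\alpha,\omega)=\rho$.

*Proof.* By Proposition 1, the Hessians $\operatorname{diag}(\bar B_j,I_{n-2})$ define an $(N,\alpha)$-window. By Proposition 2, the trajectory starting at $(\bar x_0,0)$ attains $\rho$. Hence $r_{\rm c}\ge r_{\rm q}\ge\rho$.

Under either hypothesis, Lemma 3 gives $\Gamma\le1$. By (23) and (24), every trajectory of every $(N,\alpha)$-window then satisfies

$$\rho^2\|x_0\|^2-\|x_N\|^2\ge\sum_j(2\lambda_j-\nu\gamma_j)\,p_j^{\rm T}d_j,$$

where $p_j^{\rm T}d_j\ge0$. In case *i)*, take $\gamma_j=c_j^2$. The coefficients are nonnegative by the first bound in (20). In case *ii)*, take $\gamma_j=2c_j\max_ic_i$. The coefficients are nonnegative by the second bound in (20) and Lemma 3*iv)*. □

We now return to the iteration (1).

**Theorem 2:** The following statements hold:

*i)* Under **A1–A3**, $x^*$ is GAS if

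$$\sum_{k=0}^\infty\alpha_k/N_k^2=\infty.\tag{26}$$

For this conclusion, (2) is needed only on a fixed ball centered at $x^*$.

*ii)* Assume **A1–A3** with $N_k\ge4$ and $0<\alpha_k\le N_k/2$. Suppose that each window satisfies the hypothesis of Theorem 1*ii)*, or is quadratic and satisfies that of Theorem 1*i)*. Then, for all $k$,

$$\|x_{\min U_k}-x^*\|\le\|x_0-x^*\|\prod_{i<k}\rho(N_i,\alpha_i,\omega).\tag{27}$$

*iii)* For all $\omega\in(0,2)$, $N_k\ge4$, and $\alpha_k\in(0,N_k/2]$, there exist rank-deficient quadratic costs and step sizes satisfying **A1–A3**, and a point $x_0\ne x^*$, for which (27) is an equality for all $k$. If (26) fails, then this trajectory does not converge to $x^*$.

*Proof.* To prove *i)*, write one window as in Definition 1. By (21),

$$\|x_{j-1}\|^2-\|x_j\|^2=2\omega\,p_j^{\rm T}d_j+\omega(2-\omega)\|d_j\|^2\ge0.$$

This proves Lyapunov stability. Since $x_N-p_j=\zeta d_j-\omega\sum_{i>j}d_i$, the Cauchy–Schwarz inequality gives $\sum_j\|x_N-p_j\|^2\le(2+\omega^2N^2)\sum_j\|d_j\|^2$. Thus (22) with $\varepsilon=1$ yields

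$$2\sum_jf_j(x_N)\le\frac{2+\omega^2N^2}{\omega(2-\omega)}\big(\|x_0\|^2-\|x_N\|^2\big).$$

Suppose that the error norm stays above some $\varepsilon_0>0$, chosen small enough that (2) holds at distance $\varepsilon_0$ from $x^*$. The sum $\sum_jf_j$ is nondecreasing along rays from the origin, so the left side is at least $\alpha_k\varepsilon_0^2$ on window $k$. The decrements of the squared error are summable, which contradicts (26).

Statement *ii)* follows by applying Theorem 1 to each window.

To prove *iii)*, take $x^*=0$, $L_j=1$, $\mu_j=\omega$, and a nonzero $x_0$ in the first coordinate plane. On $U_k$, use the extremal window for $(N_k,\alpha_k)$, rotated within that plane so that $\bar x_0$ points along the current error. This gives equality in (27). If (26) fails, then $\prod_k\rho(N_k,\alpha_k,\omega)>0$ by Lemma 3*i)*. □

Theorem 2*i)* contains [1, Theorem 1], and Theorem 2*iii)* shows that neither (26) nor (27) can be improved in the stated range.

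## IV. Least Squares Costs

Let $J_j(x)=\frac12\|y_j-\phi_jx\|^2$, where $y_j=\phi_jx^*$ and $\phi_j\ne0$. Weighted and multi-measurement costs take this form after scaling and stacking the regressors. With $\mu_j=\omega/\|\phi_j\|^2$, **A3** holds with

$$\alpha_k=\lambda_{\min}\Big(\sum_{j\in U_k}\phi_j^{\rm T}\phi_j/\|\phi_j\|^2\Big).$$

This level does not depend on $\omega$, so one can ask which $\omega$ gives the best guarantee. The extremal window is of this type. For $n=2$, it is the single-output regression with $\phi_j=(e_j^\perp)^{\rm T}$.

**Theorem 3:** Let $N\ge30$ and $0<\alpha\le N/2$. Then $r_{\rm q}(N,\alpha,\cdot)$ has a unique minimizer on $(0,2)$, given by

$$\omega_*=\frac{2g(\eta)}{g(\eta)+g(w_*)},\qquad\operatorname{cn}w_*=\frac{\kappa'}{\kappa\operatorname{cn}\eta}\sqrt{\frac{\alpha}{N-\alpha}},\quad w_*\in(0,K).$$

The minimum value is $\rho(N,\alpha,\omega_*)$.

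*Proof.* Regard $\rho$ as a function of $w\in[0,K]$. It equals $1$ at both endpoints. Let $X(w)\triangleq\kappa\operatorname{cn}\eta\operatorname{cn}w/\kappa'$. By (7), (9), and (12), with $a=w+K$ and $b=\eta$,

$$\frac{d\ln\rho}{dw}=2g(\eta)\left(\alpha-\frac{NX^2}{1+X^2}\right).$$

This derivative is strictly increasing in $w$. Hence $\rho$ has a unique minimizer, which is interior and satisfies $X^2=\alpha/(N-\alpha)$. This point is $w_*$.

Since $r_{\rm q}\ge\rho$ for every $\omega$, it remains to prove equality at $\omega_*$. By (13), $\alpha/(N-\alpha)\ge(1-\kappa')/(1+\kappa')$. Therefore $\operatorname{cn}w_*\ge\kappa'/(1+\kappa')\ge1/4$ and $\operatorname{dn}^2w_*\ge1-\frac89\cdot\frac{15}{16}=\frac16$. Since $g(\eta)\le0.09$,

$$\frac{g(\eta)[g(\eta)+g(w_*)]}{\operatorname{dn}^2w_*}\le6(0.09)^2+0.09\sqrt{90}<1.$$

Lemma 3*ii)* gives $\Gamma\le1$, which is all that the proof of Theorem 1*i)* requires. □

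Under-relaxation is known to improve upper bounds for the Kaczmarz method [5]. Theorem 3 identifies the exact minimax choice for a window with given $N$ and $\alpha$.

## V. Examples

**Example 1.** By [2, Section 1.6], the optimal bound for a product of $N$ projections with Friedrichs number at most $c$ is

$$F_N(c)=\sup\big\{\|\Pi_N\cdots\Pi_1\|:\|\Pi_1+\dots+\Pi_N\|\le1+(N-1)c\big\},$$

where the $\Pi_j$ are orthogonal projections in a Hilbert space. Set $B_j=I-\Pi_j$, $\omega=1$, and $\alpha=(N-1)(1-c)$.

The quadratic case of Lemma 1 holds in any Hilbert space, regarded as a real space, and Lemma 2 applies in the span of the trajectory. The extremal steps $I-\bar B_j$ are projections. Hence

$$F_N(c)=\left(\frac{\Theta_1(2K/N)}{\Theta_1(0)}\right)^N,\qquad N\ge4,\quad\frac{N-2}{2N-2}\le c<1.$$

For $N=4$, this value is $\prod_{j=1}^3\cos(\theta_{j+1}-\theta_j)$. With (14), we obtain the parametrization

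$$F_4(c)=\tfrac12(1+\kappa')\sqrt{\kappa'},\qquad3c=1+(1+\kappa')\sqrt{\kappa'}-(1-\kappa')\sqrt{1+\kappa'},$$

where $\kappa'\in[\frac13,1]$ covers $c\in[\frac13,1]$. By [2, Theorems 2.3 and 2.5], $F_4(c)=27c^3$ on $[0,\frac19]$, and $F_4(1/(9c))=F_4(c)/(27c^3)$ on $[\frac19,1]$. Thus $F_4$ is now determined on all of $[0,1]$. For instance, $F_4(\frac13)=2/(3\sqrt3)\approx0.385$, whereas the bound in [2, Theorem 2.6] is about $0.61$. ◇

**Example 2.** Fix $N\ge30$ and let $\alpha\to0$. Then $\kappa\to0$, $\eta\to\pi/(2N)$, $q\sim\kappa^2/16$, and $\alpha\sim\frac12N\kappa^2\cos^2\eta$. Thus (15) gives $-\ln\rho\sim\alpha\tan\eta\,\sin2w$.

For $\omega=1$, this is the first-order term $2\alpha\sin^2\frac\pi{2N}$ found in [2]. For the minimax step size, $w_*\to\pi/4$, and

$$\omega_*\to\frac{2\tan\frac{\pi}{2N}}{1+\tan\frac{\pi}{2N}},\qquad-\ln\rho\sim\alpha\tan\frac\pi{2N}.$$

Under weak excitation, the minimax step size therefore multiplies the guaranteed decay exponent by $1/\sin(\pi/N)$. ◇

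**Example 3.** Let $n=2$, $J_j(x)=\ln\cosh(\phi_j(x-x^*))$, $\mu_j=1$, and $N_k=\lceil(k+2)^{1/4}\rceil$. On $U_k$, let $\phi_j=[1\ \ 0]$ except at one step, where $\phi_j=[\cos\varepsilon_k\ \ \sin\varepsilon_k]$ and $\cos\varepsilon_k=1-(k+2)^{-1/2}$.

Since $\ln\cosh r\ge r^2/4$ for $|r|\le1$, (2) holds on the unit ball about $x^*$ with $\omega=1$ and $\alpha_k=\frac12(k+2)^{-1/2}$. Condition (26) holds, so $x^*$ is GAS. Here the costs are nonquadratic, the window lengths are unbounded, and the excitation tends to zero. ◇

## VI. Conclusion

The worst-case contraction of sequential gradient descent over an exciting window was found in closed form. One planar regressor sequence is extremal in all dimensions $n\ge2$ and for all relaxation parameters covered by Theorem 1. It remains extremal among all smooth convex costs when $N\min\{1,\omega\}\ge13$. The formula gives a sharp stability condition and the minimax step size.

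The exact value is not determined here for $\alpha>N/2$, apart from Example 1, or for windows shorter than Theorem 1 requires. The constants $13$, $30$, and $144$ are not claimed to be optimal. For single-output regressors in a fixed dimension $n\ge3$, the bound holds, but we do not claim that it is attained.
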